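\documentclass{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}

\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\HH{{\mathcal H}}
\def\PP{{\mathcal P}}
\def\DD{{\mathcal D}}
\def\KK{{\mathcal K}}
\def\BB{{\mathcal B}}
\def\NN{{\mathcal N}}
\def\B{{\bf B}}
\def\e{\epsilon}
\def\tO{\widetilde O}
\def\capa{\mathop{\rm cap}\nolimits}

\title{The cost of minimum Sobolev norm interpolation\\ of arbitrary derivative data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the cost of computing the function of least $H^\beta$ norm that satisfies given linear conditions on its values and derivatives at $M$ scattered points in a fixed $q$-dimensional cube. The conditions may vary arbitrarily from point to point, and need not include function values. Let $\nu=\beta-q/2>1$, and let $\eta$ be the minimal separation of the points. We give a randomized algorithm that needs $O(M+M^{\nu-1/2})$ exact arithmetic operations, up to factors polylogarithmic in $\eta$ and the accuracy. In the same sense, it finds the interpolating trigonometric polynomial of degree $\sim\eta^{-1}$ and least norm in $O(\eta^{-q}+\eta^{1-\beta})$ operations. The cost is thus nearly linear in the size of the output when $\nu\le 3/2$, respectively $\beta\le q+1$. For $q\ge3$, neither threshold can be raised without a polynomial improvement of the conjugate gradient bound for general nearest neighbor linear systems on a grid. The reduction for the first threshold uses scalar functions, and that for the second uses vector valued functions.
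\end{abstract}

\section{Introduction}

In one variable, minimum norm interpolation is cheap. Suppose that some of the derivatives of a function are prescribed at each of $M$ points, in the manner of Birkhoff \cite{birkhoff}. The interpolant that minimizes the $L^2$ norm of a higher derivative is a spline \cite{schoenberg}. If the missing derivatives are taken as unknowns, the system that determines it is block tridiagonal. So the cost is $O(M)$, whatever the points and whichever derivatives are given.

In several variables, Chandrasekaran, Gorman, and Mhaskar \cite{cgm} proposed the minimization of a Sobolev norm as a general method for the Birkhoff problem. They expressed the minimizer in terms of a kernel, and proved that polynomials of degree inversely proportional to the minimal separation do nearly as well. Their motivation was collocation for systems of linear differential equations, as in \cite{cm}. The accuracy of their experiments was limited by the cost of dense linear algebra, and they left the construction of fast algorithms as an open task.

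Much is known when function values are given. Fefferman and Klartag \cite{fk}, and Fefferman, Israel, and Luli \cite{fil}, compute in $O(M\log M)$ operations an interpolant whose norm in $C^m$, respectively in $W^{m,p}$ with $p$ larger than the dimension, is within a constant factor of the least. For homogeneously distributed points, kernel matrices can be factored approximately in nearly linear time \cite{sso}. Chen, Owhadi, and Sch\"afer \cite{cos} extend this to derivative data accompanied by sufficiently many function values. They point out that their guarantee is lost when these values are absent, as they are in collocation. Recent fast methods for polyharmonic interpolation and for elliptic collocation are described in \cite{geoga} and \cite{avesani}.

The obstacle in the general case is localization. If $u$ vanishes at the nodes, then so does $\chi u$ for any cutoff function $\chi$. If only a derivative of $u$ vanishes there, this is no longer true. A chain of nodes can then carry information over a long distance, and we will see that such chains can be assembled to simulate an arbitrary linear system on a grid.

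We show that the problem can nevertheless be solved in nearly linear time, with no structural assumption on the conditions, provided that the smoothness of the Hilbert space norm does not exceed a threshold. For arbitrary nodes, the threshold is the smoothness of the Mat\'ern $3/2$ kernel in every dimension. For the trigonometric polynomials of \cite{cgm} in $q$ variables, it is $H^{q+1}$. For $q\ge3$, we also show that a nearly linear algorithm above either threshold would improve on conjugate gradients for all nearest neighbor systems on a grid. In the trigonometric case, this statement concerns vector valued functions.

Several of our tools are borrowed. Fields of polynomials on dyadic cubes go back to Whitney \cite{whitney} and are basic in \cite{fk,fil}. Gluing solutions of local problems is the idea of the partition of unity method \cite{melenk}. Randomized subspace correction is studied in \cite{griebel,hxz}. The combination of accelerated coordinate descent with a data structure comes from Laplacian solvers \cite{kosz,lee}, and our reductions are in the spirit of Kyng and Zhang \cite{kyng}. The new ingredient is a multilevel decomposition that respects arbitrary Birkhoff conditions. It is not stable. However, up to the threshold, the total instability of its pieces is nearly linear in the size of the problem, and we compensate by visiting each piece in proportion to its instability.

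We state the theorems in Section~\ref{mainsect} and the standing assumptions in Section~\ref{asssect}. Sections~\ref{prepsect}--\ref{decsect} contain the auxiliary results, and the proofs are completed in Section~\ref{pfsect}.

\section{Main results}\label{mainsect}

Let $q,R\ge1$ be integers, and let
$$
\nu=\beta-q/2>1 .
$$
Functions take values in $\RR^R$. The scalar case is $R=1$, and larger $R$ accommodates systems. Distances are measured in the maximum norm. Let $Y$ be a set of $M\ge2$ nodes with minimal separation $\eta\le1/2$. At each $y\in Y$ we are given a list of linearly independent functionals of the form
\begin{equation}\label{functional}
u\mapsto\sum_{|\alpha|<\nu}a_\alpha\cdot D^\alpha u(y),\qquad a_\alpha\in\RR^R .
\end{equation}
The restriction $|\alpha|<\nu$ says only that they are continuous on $H^\beta$. The lists at different nodes are unrelated. We write $\Lambda_yu$ for the vector of data at $y$, and $\Lambda u=(\Lambda_yu)_{y\in Y}$. We minimize over one of two Hilbert spaces $\HH$.

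\begin{example}\label{kerex}
{\rm {\bf The kernel case.} Here $Y\subset[0,1/2]^q$ and $\HH=H^\beta(\RR^q)$, with
$$
\|u\|_\HH^2=\int(1+|\xi|_2^2)^\beta|\hat u(\xi)|^2d\xi .
$$
The reproducing kernel is the Mat\'ern kernel of index $\nu$.}
\end{example}

\begin{example}\label{trigex}
{\rm {\bf The trigonometric case.} Here $Y\subset\TT^q=\RR^q/\ZZ^q$, and $\HH=\Pi_N$ is the space of trigonometric polynomials with frequencies $|{\bf k}|_2<N$, with
$$
\|u\|_\HH^2=\sum_{\bf k}(1+|{\bf k}|_2^2)^\beta|\hat u({\bf k})|^2 .
$$
We take $N=C_0/\eta$, where $C_0$ is a fixed constant, large enough for Lemma~\ref{tracelemma}. Thus $\dim\HH$ is of order $\eta^{-q}$.}
\end{example}

In both cases $\Lambda$ is onto. With $G=\Lambda\Lambda^*$, the solution of
\begin{equation}\label{msn}
\mbox{minimize }\|u\|_\HH\quad\mbox{subject to }\Lambda u=f
\end{equation}
is $u^*=\Lambda^*G^{-1}f$; cf.\ \cite[Theorem~2.1]{cgm}. To \emph{solve \eqref{msn} to accuracy $\e$} means to find a vector $a$ with
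$$
\|\Lambda^*a-u^*\|_\HH\le\e\|u^*\|_\HH .
$$

\noindent{\bf Constant convention.}
\emph{The letters $c,c_1,\dots$ stand for positive constants that may change from line to line. They depend only on fixed parameters such as $q,\beta,R,C_0$, and never on the nodes, the functionals, or the data. We write $A\sim B$ if $A/B$ lies between two such constants, and $\tO(T)$ for a quantity bounded by $cT\log^{c}(2/(\e\eta))$.}\medskip

Our first theorem bounds the cost, including all preprocessing, in the model of Section~\ref{modelsect}.

\begin{theorem}\label{fasttheo}
Let $\nu>1$ and $0<\e<1/2$. There is a randomized algorithm which, for any functionals of the form \eqref{functional} and any data, solves \eqref{msn} to accuracy $\e$ with probability at least $1-\e$. Its cost is as follows.\\
{\rm (a)} In the kernel case, for every $Y$, it is
$$
\tO\big(M+M^{\nu-1/2}\big).
$$
{\rm (b)} In the kernel case, let $C,d>0$ be fixed, and suppose that $Y$ can be covered by $Cw^{-d}$ cubes of side $w$ for each $w\in[\eta,1]$. Then the cost is also
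$$
\tO\big(\eta^{-d}+\eta^{1-\nu-d/2}\big).
$$
{\rm (c)} In the trigonometric case, for every $Y$, it is
$$
\tO\big(\eta^{-q}+\eta^{1-\beta}\big).
$$
\end{theorem}

Part (a) is nearly linear for $\nu\le3/2$. This range admits all first order data, including collocation of any first order linear system, of any type, with any coefficients, on any subset of the cube. Part (b) is nearly linear for quasi-uniform nodes on a $d$-dimensional compact submanifold when $\nu\le1+d/2$. Part (c) is nearly linear in the dimension of $\Pi_N$ for $\beta\le q+1$, which also admits second order data when $q\ge3$.

To explain the thresholds, we introduce a class of linear systems with no smoothness in it.

\begin{definition}\label{griddef}
Fix an integer $r\ge1$. A \textbf{grid system} of side $n\ge2$ and condition $\kappa$ is a square system $\B x=b$ with $\|\B\|\le1$ and $\|\B^{-1}\|\le\kappa$, of the following form. Each unknown and each equation is attached to a vertex of $\{1,\dots,n\}^q$, with at most $r$ of each at a vertex. An equation at $v$ involves only unknowns at vertices within distance $1$ of $v$.
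\end{definition}

Conjugate gradients on the normal equations reach a relative residual $\e$ in $O(n^q\kappa\log(1/\e))$ operations. For $q\ge3$ we know of no algorithm that replaces $\kappa$ here by $\kappa^\theta$ with $\theta<1$, even at the price of logarithmic factors. For instance, when $\kappa=n$, the dense matrices in nested dissection \cite{george} already have $n^{2q-2}\ge n^{q+1}$ entries.

\begin{theorem}\label{hardtheo}
In each of the two settings below, a grid system of side $n$ and condition $\kappa$ can be solved to relative residual $\e$ by solving $O(\log(2/\e))$ problems \eqref{msn} to accuracy $(n\kappa)^{-c}$. These problems share their nodes and functionals, involve derivatives of order at most one, and have $\eta\ge(n\kappa)^{-c}$. The remaining work is $\tO(n^q\kappa^\theta)$.\\
{\rm (a)} If $q\ge3$ and $\nu>3/2$, the problems are in the kernel case with $R=1$, and
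$$
M\le cn^q\kappa^\theta\log(2\kappa),\qquad \theta=\frac1{\nu-1/2}<1 .
$$
{\rm (b)} If $q\ge2$ and $\beta>q+1$, they are in the trigonometric case with $R=4^qr$, and
$$
\eta^{-q}\le cn^q\kappa^\theta,\qquad\theta=\frac q{\beta-1}<1 .
$$
\end{theorem}

Thus, a cost of $\tO(M)$ for a single $\nu>3/2$ in setting (a), or of $\tO(\eta^{-q})$ for a single $\beta>q+1$ in setting (b), would solve all grid systems in $n^q\kappa^\theta$ operations up to logarithms. This is a reduction, and not an unconditional lower bound. In the plane, fast matrix multiplication does improve on conjugate gradients, and we make no claim that the thresholds are sharp there.

\section{Assumptions}\label{asssect}

\subsection{The model of computation}\label{modelsect}

We count exact operations on real numbers. Comparisons, elementary functions, memory accesses, and drawing a uniform random number each have unit cost. In the kernel case, so does the evaluation of the kernel or one of its derivatives at a point.

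\subsection{The nodes and the functionals}

In both cases we regard $Y$ as a subset of $\TT^q$, and write $\|\cdot\|_t$ for the norm of $H^t(\TT^q)$. Vectors of data carry the Euclidean norm $|\cdot|$. Let $w_l=2^{-l}$, and define $J\ge4$ and $h$ by
$$
\eta/16<h=w_J\le\eta/8 .
$$
For $4\le l\le J$, let $\DD_l$ be the set of half-open dyadic cubes of side $w_l$ that contain a node. These are the cubes of \emph{level} $l$. We write $w_I$ for the side of $I$, and $tI$ for the concentric cube of side $tw_I$. Two cubes \emph{touch} if their closures meet. The cubes of level $J$ are the \emph{leaves}. Each leaf contains exactly one node, and distinct leaves do not touch.

For $I\in\DD_l$ we put
\begin{equation}\label{weights}
n_I=\#(Y\cap9I),\qquad
\tau_I=n_I+n_I^{1/2}\min(n_I,w_I/h)^{\nu-1},\qquad
W=\sum_{l=4}^J\sum_{I\in\DD_l}\tau_I .
\end{equation}
The quantity $W$ will govern the cost.

Replacing the functionals at a node by invertible combinations of them does not change \eqref{msn}. After $O(M)$ operations we may therefore assume that $\Lambda_y$, as a matrix acting on the vector $(h^{|\alpha|}D^\alpha u(y))_{|\alpha|<\nu}$, has orthonormal rows. Let $X_yf_y$ be the polynomial of degree $<\nu$ for which this vector equals $\Lambda_y^Tf_y$. It has data $f_y$ at $y$, and is bounded by $c|f_y|$ within distance $2h$ of $y$.

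\section{Preparatory results}\label{prepsect}

\subsection{Local approximation}

Let $k=\lfloor\beta\rfloor+1$, and let $\PP$ be the space of $\RR^R$-valued polynomials of degree $<k$. We denote by $[u]_Q$ the Sobolev--Slobodeckij seminorm of order $\beta$ on a cube $Q$. Its square is superadditive up to a constant: if cubes $Q\subset Q_0$ have bounded overlap, then $\sum_Q[u]_Q^2\le c[u]_{Q_0}^2$. On the torus, the same sum is at most $c\|u\|_\beta^2$.

Let $p_Q\in\PP$ be the best approximation to $u$ in $L^2(Q)$. The Bramble--Hilbert lemma \cite{dupont} and the Sobolev embedding give
\begin{equation}\label{bh}
w_Q^{|\alpha|}\sup_Q|D^\alpha(u-p_Q)|\le cw_Q^\nu[u]_Q,\qquad|\alpha|<\nu .
\end{equation}
We will also use the inequality
\begin{equation}\label{interp}
\|u\|_\beta\le c\big(w^{-\beta}\|u\|_0+w^{k-\beta}\|u\|_k\big),\qquad 0<w\le1,
\end{equation}
which is clear on the Fourier side and holds on $\RR^q$ as well.

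\begin{lemma}\label{seglemma}
Let a segment be divided into at least $k$ parts of equal length $t$. Suppose that the derivative of $u$ along the segment vanishes at all the division points, including the ends. If $y,y'$ are consecutive division points, and $Q_y$ is the cube with center $y$ and side $2kt$, then
$$
|u(y)-u(y')|\le ct^\nu[u]_{Q_y}.
$$
\end{lemma}

\begin{Proof}
Choose $k$ consecutive division points that include $y$ and $y'$. By \eqref{bh}, the derivative of $p_{Q_y}$ along the segment is at most $ct^{\nu-1}[u]_{Q_y}$ at these points. It is a polynomial of degree $<k$, so a bound of the same form holds between them. Integrate from $y$ to $y'$, and use \eqref{bh} with $\alpha=0$.
\end{Proof}

\subsection{The Gram matrix}

In the trigonometric case, the next lemma is a version of \cite[Theorem~2.2]{cgm}. We include a proof, since our functionals are not subject to the hypotheses made there.

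\begin{lemma}\label{tracelemma}
If $C_0$ is sufficiently large, then in both cases $\Lambda$ maps $\HH$ onto the space of data, and
$$
f^TG^{-1}f\sim\min\{\|u\|_\beta^2:\ u\in H^\beta(\TT^q),\ \Lambda u=f\}.
$$
Moreover, $\|G\|\le ch^{-q}$ and $\|G^{-1}\|\le ch^{-2\nu}$.
\end{lemma}

\begin{Proof}
Multiply each $X_yf_y$ by a smooth bump of width $h$ that equals $1$ near $y$, and add. By \eqref{interp}, this gives an interpolant with $\|u\|_\beta\le ch^{-\nu}|f|$.

Once $\Lambda$ is onto, $f^TG^{-1}f$ is the least value of $\|u\|_\HH^2$ among interpolants. In the kernel case, a fixed cutoff equal to $1$ near $[0,1/2]^q$ transfers interpolants between $\RR^q$ and $\TT^q$, which proves the equivalence.

In the trigonometric case, choose $t<\beta$ such that $|\alpha|<t-q/2$ whenever $|\alpha|<\nu$. The Sobolev embedding on the leaves gives $|\Lambda v|\le ch^{-q/2}(\|v\|_0+h^t\|v\|_t)$. Let $S_N$ be the Fourier projection onto $\Pi_N$. If $Nh\ge1$, then
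$$
|\Lambda(u-S_Nu)|\le ch^\nu(Nh)^{t-\beta}\|u\|_\beta .
$$
For large $C_0$, there is therefore $u_1$ with $\Lambda u_1=\Lambda(u-S_Nu)$ and $\|u_1\|_\beta\le\|u\|_\beta/2$. We repeat this with $u_1$, and so on. The polynomial $S_N(u+u_1+\cdots)$ has the data of $u$, and norm at most $2\|u\|_\beta$. The reverse comparison is trivial.

The bound on $G^{-1}$ now follows from the first paragraph. The bound on $G$ follows from the Sobolev embedding and $M\le h^{-q}$.
\end{Proof}

\begin{lemma}\label{sumlemma}
Given $a$, the vector $Ga$ and the values of $\Lambda^*a$ on $Y$ can be computed with error at most $\e|a|$. The cost is $\tO(M)$ in the kernel case, and $\tO(\eta^{-q})$ in the trigonometric case.
\end{lemma}

\begin{Proof}
In the trigonometric case this takes a bounded number of nonuniform fast Fourier transforms \cite{dutt}. In the kernel case it is the fast multipole method \cite{greengard,fong}, in the following simple form.

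Consider the pairs of cubes of equal level that do not touch, but whose parents touch; here we include the levels below $4$. Every pair of distinct nodes belongs to exactly one such pair of cubes, and each node takes part in $O(J)$ of them. After such a pair is scaled to unit size, the required derivatives of the kernel are holomorphic in a fixed complex neighborhood, and bounded there by $h^{-c}$. Tensor Chebyshev interpolation of degree $O(\log(2/(\e h)))$ therefore separates the variables with sufficient accuracy. The diagonal blocks of $G$ are applied directly.
\end{Proof}

\subsection{Subspace correction with unequal weights}

If $A(\cdot,\cdot)$ is an inner product, we write $A(P)=A(P,P)$.

\begin{prop}\label{acdprop}
Let $(\KK,A)$ be a finite dimensional inner product space. Let $Z_1,\dots,Z_m$ be subspaces of dimension at most $c$, each with an orthonormal basis. Let $\tau_i\ge1$, $T=\sum_i\tau_i$, and $D_1,D_2\ge1$. Assume the following.
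\begin{enumerate}
\item Every $P\in\KK$ is a sum of elements $z_i\in Z_i$ with $\sum_i\tau_i^{-2}A(z_i)\le D_1^2A(P)$.
\item Each $Z_i$ is orthogonal to all but at most $D_2$ of the $Z_j$ with $j>i$.
\end{enumerate}
Suppose that we know the nonzero inner products between the basis vectors, and their inner products with an unknown $P^*\in\KK$. Then
$$
O\big(TD_1(D_2+\log(2m))\log(2/\e)\big)
$$
operations produce the coefficients of a combination $P$ of the basis vectors such that $A(P-P^*)\le\e^2A(P^*)$ with probability at least $1-\e$.
\end{prop}

\begin{Proof}
For a vector $x=(x^1,\dots,x^m)$ of coefficients, let $P(x)$ be the corresponding combination, and let $\Phi(x)=\frac12A(P(x)-P^*)$. The Hessian $H$ of $\Phi$ is the Gram matrix of the basis vectors, and its diagonal blocks are identities.

Put $p_i=\tau_i/T$, $x_0=v_0=0$, and $\theta_0=1$. Define $\theta_{t+1}>0$ by $\theta_{t+1}^2=(1-\theta_{t+1})\theta_t^2$. At step $t$, set $y_t=(1-\theta_t)x_t+\theta_tv_t$, and draw $i$ with probability $p_i$. Let $g$ agree with $\nabla\Phi(y_t)$ in block $i$ and vanish elsewhere, and set
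$$
x_{t+1}=y_t-g,\qquad v_{t+1}=v_t-(p_i/\theta_t)g .
$$
This is the accelerated method of Qu and Richt\'arik with serial sampling. For a convex function whose block Lipschitz constants equal $1$, \cite[Theorem~3.2]{qu} states that for every $x$ and $t\ge1$,
$$
\mathbb E\,\Phi(x_t)-\Phi(x)\le\frac2{(t+1)^2}\sum_ip_i^{-2}|x^i|^2 .
$$
Take for $x$ the decomposition of $P^*$ given by the first assumption. For $t=\lceil4TD_1\rceil$ we obtain $\mathbb E\,A(P(x_t)-P^*)\le A(P^*)/4$. We then restart with $P^*-P(x_t)$ in place of $P^*$. By Markov's inequality, $O(\log(2/\e))$ rounds suffice.

It remains to perform a step cheaply. As in \cite{lee,fercoq}, we store $v_t$ and a vector $u_t$ such that $y_t=v_t+\theta_t^2u_t$ and $x_{t+1}=v_{t+1}+\theta_t^2u_{t+1}$. These relations hold if $u_0=0$ and
$$
u_{t+1}=u_t+\theta_t^{-2}(p_i/\theta_t-1)g .
$$
So a step changes only one block of $u$ and of $v$. For every $i$ we also store $\sum_{j<i}H_{ij}u^j$ and $\sum_{j<i}H_{ij}v^j$. By the second assumption, a step changes $O(D_2)$ of these sums, and block $i$ of $Hy_t$ is obtained from them by adding $O(D_2)$ terms. Drawing $i$ costs $O(\log(2m))$. A restart costs $O(mD_2)$, and $m\le T$.
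\end{Proof}

\section{A discrete representation}\label{repsect}

In this section we replace the Sobolev norm by a sparse quadratic form.

The cubes of $\DD_4,\dots,\DD_J$ are the vertices of a graph of bounded degree. Its edges join touching cubes of the same level, and join each cube of level $>4$ to its parent. For $p\in\PP$ let
$$
|p|_I=w_I^{-\beta}\|p\|_{L^2(I)}\sim w_I^{-\nu}\sup_I|p| .
$$
For each edge $e$, fix an endpoint $I$ of the smaller side, and put $w_e=w_I$ and $|p|_e=|p|_I$. The norms belonging to the two endpoints are equivalent. Polynomials attached to nearby cubes of the torus are compared in a common local coordinate.

A \emph{block} is either $\DD_4$, or a subset of some $\DD_l$, $l>4$, with a distinguished cube that touches all the others. This cube is its \emph{center}. For a block $\BB$, let $F(\BB)$ consist of its cubes and all their descendants in the graph. A \emph{field} on $\BB$ assigns a polynomial $P_I\in\PP$ to each $I\in F(\BB)$. Its energy is
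\begin{equation}\label{energy}
A_\BB(P)=\sum_{I\in\BB}|P_I|_I^2+\sum_{e=\{I,I'\}\subset F(\BB)}|P_I-P_{I'}|_e^2 .
\end{equation}
The \emph{data} of a field at a node $y$ are $\Lambda_yP_I$, where $I$ is the leaf containing $y$. Let $\KK_\BB$ be the space of fields with zero data. This space is unchanged if each $P_I$ is multiplied by its own scalar, and this is the only property of the functionals used in Section~\ref{decsect}.

If $\BB$ has level $l$, then
\begin{equation}\label{supbd}
|P_Q|_Q\le c(w_l/w_Q)^\nu A_\BB(P)^{1/2},\qquad Q\in F(\BB).
\end{equation}
To see this, write $P_Q$ as a telescoping sum over the ancestors $I$ of $Q$, use $|p|_Q\le c(w_I/w_Q)^\nu|p|_I$, and sum the geometric series. In particular, $A_\BB$ is positive definite.

\begin{theorem}\label{reptheo}
Let $S$ be the symmetric matrix for which $f^TSf$ is the least energy of a field on $\DD_4$ with data $f$. Then
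$$
c_1J^{-1}G^{-1}\le S\le c_2JG^{-1}.
$$
\end{theorem}

\begin{Proof}
Write $A=A_{\DD_4}$. By Lemma~\ref{tracelemma}, it suffices to compare fields with functions in $H^\beta(\TT^q)$.

Given $u$, let $P_I=p_{3I}$. If $I$ is the leaf containing $y$, add to $P_I$ the Taylor polynomial of $u-p_{3I}$ at $y$ of degree $<\nu$. The resulting field has the data of $u$. By \eqref{bh}, $\sup_{3I}|u-P_I|\le cw_I^\nu[u]_{3I}$ for every $I$. So an edge $\{I,I'\}$ contributes at most $c([u]_{3I}^2+[u]_{3I'}^2)$ to the energy. Each level contributes at most $c\|u\|_\beta^2$, and so does the first sum in \eqref{energy}. Hence $A(P)\le cJ\|u\|_\beta^2$.

Conversely, let $P$ be a field. Let $\gamma_I$ be a scaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ within distance $w_I/4$ of $I$, and supported within distance less than $w_I/2$ of $I$. Order each $\DD_l$, and put
$$
\phi_I=\gamma_I\prod_{I'\in\DD_l,\ I'<I}(1-\gamma_{I'}),\qquad
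\sigma_l=\sum_{I\in\DD_l}\phi_I,\qquad
v_l=\sum_{I\in\DD_l}\phi_IP_I .
$$
Then $\sigma_l=1$ near $Y$ and on the support of $\sigma_{l+1}$. The function
$$
u=v_4+\sum_{l=5}^J(v_l-\sigma_lv_{l-1})
$$
equals $v_J$ near $Y$, and so has the data of $P$. Further,
$$
v_l-\sigma_lv_{l-1}=\sum_{I\in\DD_l}\sum_{I'\in\DD_{l-1}}\phi_I\phi_{I'}(P_I-P_{I'}).
$$
A term vanishes unless $I'$ is the parent of $I$ or touches it, and then $I$ and $I'$ are joined by at most two edges. The supports have bounded overlap, and $|D^\alpha\phi_I|\le cw_I^{-|\alpha|}$ for $|\alpha|\le k$. By \eqref{interp} with $w=w_l$, the quantity $\|v_l-\sigma_lv_{l-1}\|_\beta^2$ is at most $c$ times the energy of the edges inside $\DD_{l-1}\cup\DD_l$. Also $\|v_4\|_\beta^2\le cA(P)$. The Schwarz inequality now gives $\|u\|_\beta^2\le cJA(P)$.
\end{Proof}

\section{A decomposition result}\label{decsect}

The aim of this section is the following theorem.

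\begin{theorem}\label{projtheo}
Given a field $P^0$ on $\DD_4$, its orthogonal projection onto $\KK_{\DD_4}$ can be computed with relative error $\e$ in the energy norm, with probability at least $1-\e$, in $\tO(W)$ operations.
\end{theorem}

The proof is recursive, so we work with an arbitrary block $\BB$, of level $l_0$. Write $F=F(\BB)$, $A=A_\BB$, and $\KK=\KK_\BB$. Let $F_l$ be the set of cubes in $F$ of level $\ge l$. For $I\in F$ of level $l>l_0$, let $\NN(I)$ be the block with center $I$ that consists of all cubes of $F$ of level $l$ touching $I$. For $\zeta:F\to\RR$ and an edge $e=\{Q,Q'\}\subset F$, put
$$
\nabla_e\zeta=|\zeta(Q)-\zeta(Q')|,\qquad
\capa_l(\zeta)=\sum_{e\subset F}(w_l/w_e)^{2\nu}(\nabla_e\zeta)^2 .
$$

\subsection{Cutoff functions}

An ordinary Lipschitz cutoff has a very large capacity when two nodes are close. We construct one that is constant on tight clusters.

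\begin{lemma}\label{cutlemma}
Let $I\in F$ have level $l>l_0$, and let $n=\#(Y\cap3I)$. There is a function $\psi_I:F\to[0,1]$ that equals $1$ on $I$ and its descendants, vanishes outside $F(\NN(I))$, and satisfies
$$
\capa_l(\psi_I)\le cJn\min(n,w_l/h)^{2\nu-2}.
$$
It can be computed in $\tO(n)$ operations.
\end{lemma}

\begin{Proof}
Let $\delta=w_l/(8n)$. Give an edge $e\subset F_l$ the length $w_e$ if $w_e\ge\delta$, and the length $0$ otherwise. Let $\rho(Q)\in[0,\infty]$ be the resulting distance in $F_l$ from $Q$ to the set formed by $I$ and its descendants. Put $\psi_I=\max(0,1-2\rho/w_l)$ on $F_l$, and $\psi_I=0$ elsewhere.

Consider a simple path in $F_l$ that starts in this set and stops at its first vertex outside $F(\NN(I))$. Along the path, the center of the current cube moves a total distance of at least $w_l$, and an edge $e$ moves it by at most $w_e$. An edge of length $0$ starts at a cube of $F(\NN(I))$ of side less than $2\delta$, and moves the center by at most that side. There are at most $n$ such cubes of each level. These edges therefore account for a distance of at most $4n\delta=w_l/2$, and the path has length at least $w_l/2$. It follows that $\psi_I$ vanishes outside $F(\NN(I))$. It also follows that $\psi_I$ can be found by a shortest path computation inside $F(\NN(I))$, which has at most $nJ$ vertices.

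At most $cnJ$ edges have $\nabla_e\psi_I\ne0$. Those in $F_l$ satisfy $w_e\ge\max(\delta,h)$ and $\nabla_e\psi_I\le2w_e/w_l$. Since $\nu>1$, each contributes at most $4\min(8n,w_l/h)^{2\nu-2}$. The others join a cube of $\NN(I)$ to its parent, and contribute at most $3^q$ in all.
\end{Proof}

For $I$ of level $l$, define $\chi_I=\psi_I/\sum_{I'}\psi_{I'}$ on $F_l$, where $I'$ runs over the cubes of $F$ of level $l$. Put $\chi_I=0$ elsewhere. The denominator lies between $1$ and $3^q$, and the $\chi_I$ of level $l$ form a partition of unity on $F_l$.

\begin{lemma}\label{prodlemma}
Let $I\in F$ have level $l>l_0$, and let $I'\in F$ have level $l$ or $l+1$. Let $\zeta=\chi_I\chi_{I'}$; if $I'=I$, we also allow $\zeta=\chi_I$. For $E\in\KK_{\NN(I')}$, the field $\zeta E$, extended by zero, belongs to $\KK$, and
$$
A(\zeta E)\le cJ\tau_I^2A_{\NN(I')}(E).
$$
\end{lemma}

\begin{Proof}
The data of $\zeta E$ are scalar multiples of those of $E$, so $\zeta E\in\KK$. Since $l>l_0$, only edges contribute to $A(\zeta E)$. If both ends of $e=\{Q,Q'\}$ lie in $F(\NN(I'))$, then
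$$
\zeta(Q)E_Q-\zeta(Q')E_{Q'}=\zeta(Q')(E_Q-E_{Q'})+(\zeta(Q)-\zeta(Q'))E_Q .
$$
If only $Q$ lies there, the same holds without the first term on the right. By \eqref{supbd},
$$
A(\zeta E)\le c\,(1+\capa_l(\zeta))A_{\NN(I')}(E).
$$

Only edges with an end in $F(\NN(I))$ contribute to $\capa_l(\zeta)$. Boundedly many of them have an end of level $\le l$, and these contribute at most $c$. The rest lie in $F_{l+1}$, where the denominators are at least $1$. For such an edge,
$$
\nabla_e\zeta\le c\sum_{I''}\nabla_e\psi_{I''},
$$
where $I''$ runs over the cubes of levels $l$ and $l+1$ for which $\psi_{I''}$ is nonzero at an end of $e$. Both ends of $e$ lie in $5I$, so these cubes satisfy $3I''\subset9I$. There are boundedly many of them, and Lemma~\ref{cutlemma} gives $\capa_l(\zeta)\le cJ\tau_I^2$.
\end{Proof}

\subsection{The local spaces}

Let $\NN$ be a block with center $I$. We regard $p\in\PP$ as a constant field on $\NN$, and let $V_\NN p$ be its $A_\NN$-orthogonal projection onto $\KK_\NN$. A \emph{corrector} for $\NN$ is a linear map $\widetilde V_\NN:\PP\to\KK_\NN$ such that
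\begin{equation}\label{corrector}
A_\NN(\widetilde V_\NN p-V_\NN p)\le h^{2\beta}|p|_I^2,\qquad p\in\PP .
\end{equation}

\begin{prop}\label{decprop}
Suppose that correctors are given for all the blocks $\NN(I)$, $I\in F_{l_0+1}$. There are subspaces $Z_0$ and $Z_I$, $I\in F_{l_0+1}$, of $\KK$, of dimension at most $c$, with the following properties.\\
{\rm (a)} The fields in $Z_I$ vanish outside $F(\NN(I))$.\\
{\rm (b)} Let $\tau_0=1+\sum\tau_I$, where $I$ runs over the cubes of $F$ of level $l_0+1$. Every $P\in\KK$ can be written as $z_0+\sum_Iz_I$, with $z_0\in Z_0$, $z_I\in Z_I$, and
$$
\tau_0^{-2}A(z_0)+\sum_I\tau_I^{-2}A(z_I)\le cJ^2A(P).
$$
{\rm (c)} Orthonormal bases of all these spaces can be computed in $\tO(\sum_{I\in F}n_I)$ operations.
\end{prop}

\begin{Proof}
Let $P\in\KK$. For $I\in F_{l_0+1}$, define a field on $\NN(I)$ by
$$
E^I=P|_{F(\NN(I))}-\widetilde V_{\NN(I)}P_I\ \in\KK_{\NN(I)} .
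$$
The restriction of $P$ belongs to $\KK_{\NN(I)}$. So $P-V_{\NN(I)}P_I$ is the projection of $P-P_I$ onto this space, and
$$
A_{\NN(I)}(E^I)\le2A_{\NN(I)}(P-P_I)+2h^{2\beta}|P_I|_I^2 .
$$
Every other cube of $\NN(I)$ is joined to $I$ by an edge. Hence $A_{\NN(I)}(P-P_I)$ is at most $c$ times the energy of $P$ on the edges inside $F(\NN(I))$. For $I$ of a fixed level, these sets have bounded overlap. Also $|P_I|_I^2\le ch^{-2\nu}A(P)$ by \eqref{supbd}, a level has at most $h^{-q}$ cubes, and $2\beta=2\nu+q$. Therefore, for each $l>l_0$,
\begin{equation}\label{levelsum}
\sum_{I\in F\cap\DD_l}A_{\NN(I)}(E^I)\le cA(P).
\end{equation}

For $l_0<l\le J$ put
$$
U^l=P-\sum_{I\in F\cap\DD_l}\chi_IE^I\in\KK ,
$$
and let $U^{J+1}=P$. Since the $\chi_I$ form a partition of unity,
\begin{equation}\label{explicit}
U^l=P\ \mbox{ outside }F_l,\qquad
U^l=\sum_{I\in F\cap\DD_l}\chi_I\widetilde V_{\NN(I)}P_I\ \mbox{ on }F_l .
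\end{equation}
We define
$$
z_0=U^{l_0+1},\qquad z_I=\chi_I\,(U^{l+1}-U^l),\quad I\in F\cap\DD_l .
$$
The difference $U^{l+1}-U^l$ vanishes outside $F_l$, so $P=z_0+\sum_Iz_I$. Let $Z_0$ and $Z_I$ be the ranges of the linear maps $P\mapsto z_0$ and $P\mapsto z_I$ on $\KK$. Part (a) is clear.

By \eqref{explicit}, $z_I$ depends only on the polynomials $P_Q$ with $Q\subset5I$ of level $l$ or $l+1$. Similarly, $z_0$ depends only on those of level $l_0$ or $l_0+1$. This bounds the dimensions. The space $\KK$ is a product of spaces attached to the individual cubes. So we obtain spanning sets by letting these few polynomials run through bases, and evaluating \eqref{explicit}. The set $F(\NN(I))$ has at most $n_IJ$ cubes, and (c) follows by Lemma~\ref{cutlemma} and orthonormalization.

Finally,
$$
z_I=\sum_{I'\in F\cap\DD_l}\chi_I\chi_{I'}E^{I'}-\sum_{I'\in F\cap\DD_{l+1}}\chi_I\chi_{I'}E^{I'},
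$$
where the second sum is absent if $l=J$. Only cubes $I'\subset5I$ contribute. Lemma~\ref{prodlemma} and \eqref{levelsum} show that the sum of $\tau_I^{-2}A(z_I)$ over one level is at most $cJA(P)$. They also give $A(P-z_0)\le cJ\tau_0^2A(P)$, because $F$ has boundedly many cubes of level $l_0+1$. Summing over the levels proves (b).
\end{Proof}

\noindent\textsc{Proof of Theorem~\ref{projtheo}.}
We first claim that, once correctors are available for all blocks of level $>l_0$, any field on a block $\BB$ of level $l_0$ can be projected onto $\KK_\BB$ at a cost of
\begin{equation}\label{blockcost}
\tO\Big(\sum_{I\in F(\BB)}\tau_I\Big).
\end{equation}
We apply Proposition~\ref{acdprop} to the spaces of Proposition~\ref{decprop}, ordered from fine to coarse, with $Z_0$ last. Its first assumption holds with $D_1=cJ$. The spaces $Z_I$ and $Z_{I'}$ are orthogonal unless $3I$ and $3I'$ touch. For given $I$, this leaves boundedly many $I'$ on each equal or coarser level. So the second assumption holds with $D_2=cJ$.

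The inner product of a basis vector of $Z_I$ with any stored field is a sum over at most $cn_IJ$ edges. Hence all the required inner products, as well as the assembly of the answer from its coefficients, cost $\tO(\sum_{I\in F(\BB)}n_I)$. Since $n_I\le\tau_I$, the claim follows. The computed field lies exactly in $\KK_\BB$.

We now compute correctors for all blocks of levels $J,J-1,\dots,5$, in this order. A constant field on a block $\NN$ with center $I$ satisfies $A_\NN(p)\le c|p|_I^2$. So \eqref{corrector} holds if we project the elements of a $|\cdot|_I$-orthonormal basis of $\PP$ with relative error $c_1h^\beta$, and extend linearly. After this we project $P^0$.

A cube belongs to boundedly many blocks, and hence to $F(\BB)$ for at most $cJ$ blocks $\BB$. The sum of \eqref{blockcost} over all blocks is therefore $\tO(W)$. There are at most $cMJ$ projections. Allowing each of them a failure probability of $\e/(cMJ)$ changes only the logarithmic factors.
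\qed

\section{Proofs of the main results}\label{pfsect}

\noindent\textsc{Proof of Theorem~\ref{fasttheo}.}
Let $A=A_{\DD_4}$. Let $Xf$ be the field that equals $X_yf_y$ on the leaf containing $y$, and vanishes on all cubes that are not leaves. It has data $f$, and $A(Xf)\le ch^{-2\nu}|f|^2$. If $\Pi$ is the orthogonal projection onto $\KK_{\DD_4}$, then
$$
g^TSf=A(Xf-\Pi Xf,\,Xg)\qquad\mbox{for all }g .
$$
By Theorem~\ref{projtheo}, we can therefore compute $Sf$ with error at most $\e'|f|$ in $\tO(W)$ operations, for any $\e'$ of the form $\e h^{c}$.

Let $a^*=G^{-1}f$ and $\|a\|_G=(a^TGa)^{1/2}=\|\Lambda^*a\|_\HH$. By Theorem~\ref{reptheo}, the eigenvalues of $SG$ lie in $[c_1/J,c_2J]$. So each step of the iteration
$$
a_0=0,\qquad a_{t+1}=a_t+(c_2J)^{-1}S(f-Ga_t)
$$
reduces $\|a_t-a^*\|_G$ by a factor $1-cJ^{-2}$. We apply $S$ as above, and $G$ by Lemma~\ref{sumlemma} with accuracy $\e'$. The norms of $G$, $G^{-1}$, and $S$ are at most $h^{-c}$. Hence the computed iterates satisfy
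$$
\|a_{t+1}-a^*\|_G\le(1-cJ^{-2})\|a_t-a^*\|_G+\e'h^{-c_3}\big(\|a_t-a^*\|_G+\|a^*\|_G\big).
$$
With $\e'=\e h^{c_4}$ and $c_4$ large, accuracy $\e$ is reached in $O(J^2\log(2/\e))$ steps. We divide the failure probability among these steps. The total cost is $\tO(W)$ in the kernel case, since $M\le W$, and $\tO(W+\eta^{-q})$ in the trigonometric case.

It remains to estimate $W$. On each level, $\sum_In_I\le cM$. Since $n_I\ge1$,
$$
\sum_{I\in\DD_l}\tau_I\le\sum_{I\in\DD_l}\big(n_I+n_I^{\nu-1/2}\big)\le c\big(M+M^{\nu-1/2}\big).
$$
This proves (a). Under the hypothesis of (b), we have $M\le c\eta^{-d}$ and $\#\DD_l\le cw_l^{-d}$. By the Schwarz inequality,
$$
\sum_{I\in\DD_l}\tau_I\le cM+c(Mw_l^{-d})^{1/2}(w_l/\eta)^{\nu-1}
\le c\eta^{-d}+c\eta^{1-\nu-d/2}w_l^{\nu-1-d/2}.
$$
The last term is monotone in $w_l$, and $\eta/16<w_l\le1$. This proves (b). The same covering hypothesis always holds with $d=q$, and $1-\nu-q/2=1-\beta$. This proves (c).
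\qed

\noindent\textsc{Proof of Theorem~\ref{hardtheo}.}
In each setting we will construct nodes and functionals that depend only on $\B$ and $\kappa$, and data that depend on $b$, with two properties. First, $\|u^*\|_\HH\le cn^\nu\kappa|b|$. Second, there is a vector $x$ with
\begin{equation}\label{quarter}
|\B x-b|\le|b|/4,
\end{equation}
each of whose entries is a bounded multiple of an average of values of $u^*$ at nodes.

This suffices. By the Sobolev embedding and Lemma~\ref{sumlemma}, a solution of \eqref{msn} to accuracy $(n\kappa)^{-c}$ yields $\tilde x$ with $|\tilde x-x|\le|b|/4$. Then $|\B\tilde x-b|\le|b|/2$, and we repeat with the residual in place of $b$. We begin with the simpler construction.

\medskip
\emph{Part {\rm(b)}.} Let $w=1/(n+4)$, let $K\ge k$ be a multiple of $4$, and let $\eta=w/K$. For a vertex $v$ put
$$
Q_v=w\,(v+[-3/2,3/2]^q),\qquad Q_v'=w\,(v+[-1/4,1/4]^q).
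$$
The nodes are the points of $\eta\ZZ^q$ in $\bigcup_vQ_v$. Divide the $4^qr$ components of $u$ into groups of $r$, one group for each class of $\ZZ^q$ modulo $4$. Assign the unknowns at $v$ to components in the group of $v$, and let $u^v$ be the vector of these components. We impose
$$
\nabla u^v(y)=0\quad\mbox{at the nodes }y\in Q_v,\qquad
\sum_{v'}\B_{vv'}u^{v'}(y)=b_v\quad\mbox{at the nodes }y\in Q_v' .
$$
The functionals at each node are independent, because the rows of $\B$ are independent and the $Q_v'$ are disjoint.

Let $x^*=\B^{-1}b$. Fix a smooth $\phi$ that equals $1$ near $[-3/2,3/2]^q$ and is supported in $(-2,2)^q$. Place $x_v^*\phi(\cdot/w-v)$ in the components $u^v$, and sum over $v$. This gives an interpolant. By \eqref{interp} and Lemma~\ref{tracelemma},
$$
\|u^*\|_\HH\le cw^{-\nu}|x^*|\le cw^{-\nu}\kappa|b| .
$$

Now take $u=u^*$, and let $x_v$ be the mean of $u^v$ over the nodes of $Q_v$. We apply the discrete Poincar\'e inequality on this lattice cube, and then Lemma~\ref{seglemma} on each lattice line. This gives
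$$
\sum_v\sum_{y\in Y\cap Q_v}|u^v(y)-x_v|^2\le cK^2\eta^{2\nu}\|u\|_\beta^2 .
$$
At each node $y\in Q_v'$ we have $(\B x-b)_v=\sum_{v'}\B_{vv'}(x_{v'}-u^{v'}(y))$. There are at least $cK^q$ such nodes, and $Q_v'\subset Q_{v'}$ whenever $\B_{vv'}\ne0$. Therefore
$$
|\B x-b|\le cK^{1-q/2}\eta^\nu\|u\|_\beta\le cK^{1-\beta}\kappa|b| .
$$
So \eqref{quarter} holds for some $K\sim\kappa^{1/(\beta-1)}$, and then $\eta^{-q}\le cn^q\kappa^{q/(\beta-1)}$.

\medskip
\emph{Part {\rm(a)}.} With only one component available, we let the unknowns travel along arcs, and meet as the partial derivatives of $u$ at points where arcs cross.

\emph{Step 1: three-term equations.} Introduce the partial sums of each equation as new unknowns. This produces a system $\B'x'=b'$ in which every equation has at most three terms, with coefficients of modulus at most $1$, not all zero. It has a solution of norm at most $c\kappa|b|$. For every $x'$, the vector $x$ of its original unknowns satisfies $|\B x-b|\le c|\B'x'-b'|$. The incidences between unknowns and equations are contained in a fixed $\ZZ^q$-periodic pattern. This pattern has finitely many unknowns and equations in each cell, at most three unknowns in each equation, and boundedly many equations for each unknown.

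\emph{Step 2: arcs.} For each equation $i$ of the periodic pattern choose a point $z_i\in\RR^q$, called a junction. For each unknown $j$ choose a simple polygonal arc $\Gamma_j$, whose interior passes through the junctions of the equations containing $j$. We make these choices periodically. We require that the arcs through a junction run along different coordinate axes near it, and that distinct arcs meet nowhere else. Since $q\ge3$, and there are finitely many arcs modulo translation, this is achieved by general position.

Next choose, also periodically, smooth functions $\phi_j$ supported near $\Gamma_j$, with the following properties.
\begin{itemize}
\item Near each junction $z$ on $\Gamma_j$, $\phi_j$ is the coordinate along $\Gamma_j$ measured from $z$, up to sign.
\item The function $\phi_j$ has no other zeros on $\Gamma_j$, and vanishes on all other arcs.
\end{itemize}
To construct $\phi_j$, cut off these coordinates in small balls, with signs chosen so that $\phi_j$ has one sign between consecutive junctions. Along the rest of the arc, add bumps of the appropriate sign that avoid the other arcs and the junctions. The supports can be made to miss a fixed ball in each unit cell. In this ball we fix a finite set on which no nonzero element of $\PP$ vanishes identically.

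\emph{Step 3: data.} We keep only the arcs of the unknowns of $\B'$. For each of them, let $Q_j$ be a cube of bounded side, made up of unit cells, that contains the unit neighborhood of $\Gamma_j$. Let $\Omega$ be a cube of side $\sim n$, made up of unit cells, that contains all the $Q_j$. We describe the conditions for a function $U$ on $\Omega$. The actual problem is obtained by mapping $\Omega$ onto $[0,1/2]^q$, with a scale factor $w\sim1/n$.

Write $g_j=U/\phi_j$ on $\Gamma_j$. At a junction $z$ where $U(z)=0$, the limit $g_j(z)$ is a partial derivative of $U$, up to sign. Fix a small constant $a_0$ and a large integer $K$. On both sides of each junction, mark the segments of $\Gamma_j$ at distance between $a$ and $2a$ from it, for $a=a_0,a_0/2,\dots,a_*$, where $a_*\sim K^{1-2\nu}$. Also mark the boundedly many straight segments that form the part of $\Gamma_j$ at distance at least $2a_0$ from the junctions. Divide each marked segment into $K$ equal parts. We impose the following conditions, omitting repetitions.
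\begin{itemize}
\item $U=0$ at all junctions on the arcs, and on the fixed finite set in each cell of $\Omega$.
\item $\sum_j\B'_{ij}g_j(z_i)=b_i'$ for each equation $i$ of $\B'$.
\item The derivative of $g_j$ along each marked segment vanishes at its division points.
\end{itemize}
All of these have order at most one. We have $M\le cn^qK\log K$, and after scaling, $\eta\ge cn^{-1}K^{-2\nu}$.

If $x'$ is the solution from Step 1, then $\sum_jx_j'\phi_j$ satisfies every condition. By \eqref{interp}, $\|u^*\|_\HH\le cw^{-\nu}\kappa|b|$. From now on let $U$ be $u^*$ in the coordinates of $\Omega$, so that $[U]_\Omega\le c\kappa|b|$. Put $m_j=\|U\|_{H^\beta(Q_j)}$. The zeros of $U$ in the cells, together with \eqref{bh}, give $m_j\le c[U]_{Q_j}$. Hence
\begin{equation}\label{mj}
\sum_jm_j^2\le c\kappa^2|b|^2 .
\end{equation}

\emph{Step 4: $g_j$ is nearly constant.} Consider first a marked segment away from the junctions. On a fixed neighborhood of it, $U/\phi_j$ has $H^\beta$ norm at most $cm_j$. We add the estimates of Lemma~\ref{seglemma} over the $K$ parts, and use the Schwarz inequality. This shows that $g_j$ oscillates by at most $cK^{1/2-\nu}m_j$ over the nodes of the segment.

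For a segment at distance $a$ from a junction $z$, put
$$
U_a(\xi)=a^{-1}U(z+a\xi)-\nabla U(z)\cdot\xi,\qquad\xi\in[-4,4]^q .
$$
Since $\nu>3/2$, the gradient of $U$ is H\"older continuous with exponent $1/2$. Since also $U(z)=0$, we get $\sup|U_a|\le ca^{1/2}m_j$. The seminorm of $U_a$ of order $\beta$ is at most $ca^{\nu-1}m_j$. So the full $H^\beta$ norm of $U_a$ is at most $ca^{1/2}m_j$. On the segment,
$$
g_j(z+a\xi)-g_j(z)=\pm U_a(\xi)/\xi_\ell ,
$$
where $\xi_\ell$ is the coordinate along the arc and $1\le|\xi_\ell|\le2$. The preceding argument bounds the oscillation of $g_j$ over the nodes of this segment by $ca^{1/2}K^{1/2-\nu}m_j$. These bounds form a geometric series. At the innermost nodes, the same identity gives
$$
|g_j-g_j(z)|\le ca_*^{1/2}m_j\le cK^{1/2-\nu}m_j .
$$

Now let $x_j'$ be the value of $g_j$ at an end of $\Gamma_j$. We have shown that $|x_j'-g_j(z_i)|\le cK^{1/2-\nu}m_j$ at every junction on $\Gamma_j$. By Step 1, the conditions at the junctions, and \eqref{mj},
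$$
|\B x-b|\le c|\B'x'-b'|\le cK^{1/2-\nu}\kappa|b| .
$$
So \eqref{quarter} holds for some $K\sim\kappa^{1/(\nu-1/2)}$, which gives the stated bounds on $M$ and $\eta$.
\qed

\section{Conclusions}

Minimum $H^\beta$ norm interpolation of arbitrary derivative data can be carried out in nearly linear time when $1<\beta-q/2\le3/2$ for arbitrary nodes, and when $1+q/2<\beta\le q+1$ for trigonometric polynomials of degree $\sim\eta^{-1}$. For $q\ge3$, passing either threshold, with vector valued functions in the second case, would improve on conjugate gradients for all grid systems. Unless that is possible, a nearly linear method for smoother norms in these dimensions must use some structure of the data.

Our bounds count exact operations. We have neither analyzed rounding errors nor implemented the algorithm. We leave open the true thresholds in the plane, the threshold for scalar functions in the trigonometric case, and the best exponents above the thresholds.

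\begin{thebibliography}{99}

\bibitem{avesani} S.~Avesani, M.~Babay, A.~Kunoth, and M.~Multerer. Compressed multiscale kernel collocation and physics-informed kernel learning for elliptic BVPs. arXiv:2611.02832, 2026.

\bibitem{birkhoff} G.~D. Birkhoff. General mean value and remainder theorems with applications to mechanical differentiation and quadrature. {\em Trans. Amer. Math. Soc.}, 7, 1906.

\bibitem{cgm} S.~Chandrasekaran, C.~H. Gorman, and H.~N. Mhaskar. Minimum Sobolev norm interpolation of derivative data. arXiv:1710.01419, 2017.

\bibitem{cm} S.~Chandrasekaran and H.~N. Mhaskar. A minimum Sobolev norm technique for the numerical discretization of PDEs. {\em J. Comput. Phys.}, 299:649--666, 2015.

\bibitem{cos} Y.~Chen, H.~Owhadi, and F.~Sch\"afer. Sparse Cholesky factorization for solving nonlinear PDEs via Gaussian processes. arXiv:2304.01294, 2023.

\bibitem{dupont} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. {\em Math. Comp.}, 34, 1980.

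\bibitem{dutt} A.~Dutt and V.~Rokhlin. Fast Fourier transforms for nonequispaced data. {\em SIAM J. Sci. Comput.}, 14, 1993.

\bibitem{fil} C.~Fefferman, A.~Israel, and G.~K. Luli. Fitting a Sobolev function to data. arXiv:1411.1786, 2014.

\bibitem{fk} C.~Fefferman and B.~Klartag. Fitting a $C^m$-smooth function to data, I and II. {\em Ann. of Math.}, 169, 2009, and {\em Rev. Mat. Iberoam.}, 25, 2009.

\bibitem{fercoq} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel, and proximal coordinate descent. {\em SIAM J. Optim.}, 25, 2015.

\bibitem{fong} W.~Fong and E.~Darve. The black-box fast multipole method. {\em J. Comput. Phys.}, 228, 2009.

\bibitem{geoga} C.~J. Geoga and M.~O'Neil. Linear-cost polyharmonic spline interpolation of arbitrary degree. arXiv:2608.11462, 2026.

\bibitem{george} A.~George. Nested dissection of a regular finite element mesh. {\em SIAM J. Numer. Anal.}, 10, 1973.

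\bibitem{greengard} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. {\em J. Comput. Phys.}, 73, 1987.

\bibitem{griebel} M.~Griebel and P.~Oswald. Stochastic subspace correction in Hilbert space. {\em Constr. Approx.}, 48, 2018.

\bibitem{hxz} X.~Hu, J.~Xu, and L.~Zikatanov. Randomized method of subspace corrections. arXiv:1810.04504, 2018.

\bibitem{kosz} J.~A. Kelner, L.~Orecchia, A.~Sidford, and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In {\em Proc. STOC}, 2013.

\bibitem{kyng} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. In {\em Proc. FOCS}, 2017.

\bibitem{lee} Y.~T. Lee and A.~Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. In {\em Proc. FOCS}, 2013.

\bibitem{melenk} J.~M. Melenk and I.~Babu\v ska. The partition of unity finite element method: basic theory and applications. {\em Comput. Methods Appl. Mech. Engrg.}, 139, 1996.

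\bibitem{qu} Z.~Qu and P.~Richt\'arik. Coordinate descent with arbitrary sampling I: algorithms and complexity. arXiv:1412.8060, version of June 2015.

\bibitem{sso} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. {\em Multiscale Model. Simul.}, 19, 2021.

\bibitem{schoenberg} I.~J. Schoenberg. On the Ahlberg--Nilson extension of spline interpolation: the $g$-splines and their optimal properties. {\em J. Math. Anal. Appl.}, 21, 1968.

\bibitem{whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. {\em Trans. Amer. Math. Soc.}, 36, 1934.

\end{thebibliography}

\end{document}
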